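# A Golden-Ratio Threshold for Selfish Caching of Equal-Sized Items without Single-Item Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a selfish caching game, requests follow fixed paths and each node fills its cache to maximize its own caching gain. Ma, Yeh, and Huang stated that a pure strategy Nash equilibrium (PSNE) exists whenever the network has no mixed request loop. We show that this statement fails on a five-node line, and we replace it with guarantees that allow mixed request loops. Our main result concerns equal-sized items on an arbitrary topology. If the requests for no single item form a loop, then a $\varphi$-approximate PSNE exists and can be found in polynomial time, where $\varphi=(1+\sqrt5)/2$. For every smaller factor, existence can fail and is NP-hard to decide. With unrestricted paths, the optimal factor is 2. For equal-sized items we also compute an exact PSNE in near-linear time when there is no *relay loop*. Finally, under homogeneous requests and overlapping paths, we give tight bounds on the price of anarchy of exact equilibria.

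**Index Terms.** Caching games, approximate equilibrium, request loops, price of anarchy.

## I. Introduction

A cache benefits its owner and every node whose requests pass through it. When caches have different owners, one node's choice changes what the others want to store, and the network may never settle. A designer who controls only the routing therefore needs to know which forwarding paths lead to stable caching.

Ma, Yeh, and Huang [1] modeled this situation as a game on a directed graph. Their main existence theorem states that a pure strategy Nash equilibrium (PSNE) exists if there is no *mixed request loop*, meaning a directed loop on at least three nodes in which every edge carries some request. Such loops arise easily when different items travel toward different servers. They also considered $\beta$-approximate PSNE, in which no node can increase its gain by a factor of more than $\beta$, and proved existence when all items share one routing tree.

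We study two questions. *How much stability can be guaranteed when mixed request loops are present? Which loops obstruct an exact equilibrium?* The answers depend on which items travel along a loop. For equal-sized items they are as follows, with the conditions defined in Section III.

| Condition on the paths | Least $\beta$ for which a $\beta$-approximate PSNE always exists |
|---|---|
| No relay loop | $1$ |
| No single-item loop | $\varphi=(1+\sqrt5)/2$ |
| No mixed request loop, or no condition | $2$ |

We make the following contributions.

- *Approximate PSNE.* For equal-sized items and no single-item loop, we compute a $\varphi$-approximate PSNE in polynomial time, for all topologies, capacities, rates, and costs (Theorem 4). The factor is optimal (Theorem 5). In the subclass with overlapping paths, we show that the optimal factor lies between $\sqrt2$ and $\varphi$, but we do not determine it.
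- *Exact PSNE.* We disprove the existence theorem of [1] as stated (Theorem 1). For equal-sized items, we show that excluding relay loops suffices (Theorem 2). For caches of capacity at most one, overlapping paths, and positive costs, we characterize the routings that guarantee a PSNE however many items share each route (Theorem 3). This answers one case of the question on necessary and sufficient conditions raised in [1, Sec. VI-B].
- *Price of anarchy (PoA).* Under homogeneous requests and overlapping paths, the worst-case PoA is $1/N$, where $N$ is the largest number of paths for one item through one cache. The path-length bound of [1] does not hold in general. On a single routing tree, we improve that bound to the tight constant $1/2$.

Section II discusses earlier work and Section III gives the model. Sections IV, V, and VI treat exact equilibria, approximate equilibria, and the PoA. Section VII concludes. The longer proofs are in the appendices.

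## II. Related Work

**Caching Optimization.** Ioannidis and Yeh [2] study the maximization of total caching gain under fixed paths. Pintér and Stangl [3] give a fixed-parameter algorithm for a bipartite placement model. In these problems all caches serve one objective.

**Selfish Caching Game.** Chun *et al.* [4] study uncapacitated caches, and Goemans *et al.* [5] study market sharing. In the capacitated replication game of Gopalakrishnan *et al.* [6], each node uses its nearest copy, and access costs do not depend on the item. They prove that equilibria exist on hierarchical networks, and on undirected networks with binary preferences or two objects. They also prove that existence is NP-hard to decide in general. Etesami and Başar [7] give approximation and PoA results for binary preferences. These results do not cover item-specific forwarding paths. The closest work is [1], whose model and equilibrium notions we use unchanged.

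**Techniques.** Our algorithms use the deferred acceptance idea of Gale and Shapley [8]. The marking step of Algorithm 2 is also related to the kernel theorem of Sands, Sauer, and Woodrow [9]. Anshelevich and Sekar [10] obtain the golden ratio in coordination games by making large improvements irrevocable and balancing $\beta$ against $1+1/\beta$. We use the same balance. In a caching game, however, a later move can devalue an earlier choice, and a node can replace many items at once. Lemmas 1 and 2 handle these two difficulties.

Inserting players one at a time follows Milchtaich [11], and the link between kernels and equilibria is familiar from directed public goods games [12]. Our PoA proofs adapt arguments of Vetta [13] and of Fisher, Nemhauser, and Wolsey [14]. The tight tree example adapts an instance of Charikar, Henzinger, and Nguyen [15].

## III. System Model

### A. Caching Strategies and Requests

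The network is a directed graph with node set $V$ and nonnegative edge costs. Each item $i\in\mathcal I$ is stored permanently at its designated servers. Node $s$ caches a set $Z_s\subseteq\mathcal I$ with $|Z_s|\le c_s$, where $c_s\in\{0,\dots,|\mathcal I|\}$. Items have equal sizes unless stated otherwise. With unequal sizes $L_i$, the constraint is $\sum_{i\in Z_s}L_i\le c_s$ for an arbitrary capacity $c_s\ge0$.

Node $s$ requests item $i$ at rate $\lambda_{(s,i)}\ge0$ along a fixed simple path $p^{(s,i)}$, which ends at the first designated server of $i$ that it meets. Let $V_{(s,i)}$ be the set of interior nodes of this path. The first node on the path that holds $i$ serves the request. We write $P=\sum_{s,i}|p^{(s,i)}|\le|V|^2|\mathcal I|$, where $|p|$ counts the nodes of $p$. Running times count arithmetic operations.

### B. Caching Gain

Let $d_{si}(v)$ be the cost of carrying $i$ back along $p^{(s,i)}$ from $v$ to $s$. Let $a_{si}=\lambda_{(s,i)}d_{si}(t)$, where $t$ is the last node of the path. For a profile $Z$, define

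$$q_{si}=\min\Big(\{a_{si}\}\cup\{\lambda_{(s,i)}d_{si}(v):v\in V_{(s,i)},\ i\in Z_v\}\Big),\qquad b_{si}=a_{si}-q_{si}.$$

Thus $b_{si}$ is the gain that other caches provide, and $q_{si}$ is the further gain from caching $i$ at $s$. Neither depends on $Z_s$. The payoff of $s$ is its caching gain

$$g_s(Z)=\sum_{i\in Z_s}a_{si}+\sum_{i\notin Z_s}b_{si}=\sum_{i}b_{si}+\sum_{i\in Z_s}q_{si}.\tag{1}$$

**Definition 1 (Approximate PSNE).** For $\beta\ge1$, a profile $Z$ is a *$\beta$-approximate PSNE* if $g_s(Z_s',Z_{-s})\le\beta g_s(Z)$ for every node $s$ and every feasible $Z_s'$. A *PSNE* is the case $\beta=1$.

### C. Request Loops

The *dependency graph* on $V$ has a labeled arc $s\xrightarrow{i}v$ whenever $v\in V_{(s,i)}$.

**Definition 2 (Single-Item Loop).** A *single-item loop* is a directed cycle of the dependency graph, possibly of length two, whose arcs all have the same label.

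**Definition 3 (Relay Loop).** A *relay* is a pair of consecutive arcs $u\xrightarrow{i}v\xrightarrow{i}w$ with the same label. A *relay loop* is a closed walk of the dependency graph that contains a relay. It is *simple* if it is a cycle.

We also use three properties from [1].

- *Path overlap:* if $v$ lies on $p^{(s,i)}$, then the part of that path starting at $v$ is $p^{(v,i)}$.
- *Homogeneous requests:* $\lambda_{(s,i)}=\lambda_i$ for all $s$.
- *Cloud property:* one node is the only server of all items, and $p^{(s,i)}$ does not depend on $i$.

Path overlap excludes single-item loops, because an arc $s\xrightarrow{i}v$ then implies $|p^{(v,i)}|<|p^{(s,i)}|$.

In our examples, unlisted rates are zero. When there is a single server $t$, unlisted paths go directly to $t$.

## IV. Pure Strategy Nash Equilibrium

We first show that excluding mixed request loops is not enough. We then give conditions that do guarantee a PSNE.

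### A. A Line with No PSNE

**Theorem 1.** *There is a game on a five-node line, with unit costs, unit caches, path overlap, and no mixed request loop, that has no PSNE.*

*Proof.* Take the line $(t,u,v,w,t')$, which has no loop on three or more nodes. Node $t$ serves item 2, and node $t'$ serves items 1 and 3. Set

$$\lambda_{(u,1)}=2,\quad\lambda_{(u,2)}=3,\quad\lambda_{(v,1)}=4,\quad\lambda_{(v,3)}=3,\quad\lambda_{(w,1)}=5,\quad\lambda_{(w,2)}=2.$$

In a PSNE, each of $u,v,w$ caches one of the two items that it requests, since exactly those items have $q_{si}>0$. It follows that:

- $q_{u2}=3$, while $q_{u1}=2$ if $v$ caches item 1 and $q_{u1}\ge4$ otherwise;
- $q_{v3}=6$, while $q_{v1}=4$ if $w$ caches item 1 and $q_{v1}=8$ otherwise;
- $q_{w1}=5$, while $q_{w2}=4$ if $u$ caches item 2 and $q_{w2}=6$ otherwise.

Hence $2\in Z_u\iff1\in Z_v\iff1\notin Z_w\iff2\notin Z_u$, a contradiction. ∎

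This refutes Theorems 2 and 3 of [1] as stated. The proof there tracks the effect of each item that a node adds, but not of the item that it drops. In the relay $u\to v\to w$, a new copy at $w$ makes $v$ drop the item, and the nearest copy moves away from $u$.

### B. Existence and Computation of a PSNE

Algorithm 1 succeeds when this effect cannot return to its source.

> **Algorithm 1: Find a PSNE.**
> Process each strongly connected component $C$ of the dependency graph after all other components that it can reach.
> 1. For $s\in C$, initialize $\hat q_{si}$ to the value of $q_{si}$ when all caches in $C$ are empty. Keep $Z_s$ equal to the $c_s$ items with the largest $\hat q_{si}$, breaking ties by item index.
> 2. While an unused arc $s\xrightarrow{i}v$ inside $C$ has $i\in Z_v$, set $\hat q_{si}\gets\min\{\hat q_{si},\lambda_{(s,i)}d_{si}(v)\}$, update $Z_s$, and declare the arc used.

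**Theorem 2.** *Every game with equal-sized items and no relay loop has a PSNE. Algorithm 1 finds one in $O(P\log(2|\mathcal I|))$ time.*

*Proof.* See Appendix A. ∎

One can repair the condition of [1] by also forbidding two-node loops. The dependency graph is then acyclic, which is a special case of Theorem 2. The theorem also allows arbitrarily many mixed request loops. For example, it applies when every request goes to a peer cache responsible for the item, which then contacts the server directly. The running time stated in [1] is $O(|V|^4|\mathcal I|^2)$.

### C. A Necessary and Sufficient Condition for Unit Caches

A *duplicate* of an item is a new item with the same servers and paths. Adding duplicates cannot create a simple relay loop where there was none.

**Theorem 3.** *Suppose that items have equal sizes.*

*(a) If there is no simple relay loop and all $c_s\le1$, then a PSNE exists.*

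*(b) Suppose that path overlap holds, edge costs are positive, and there is a simple relay loop. Then, after adding duplicates, there are rates and capacities $c_s\le1$ for which no PSNE exists.*

*Proof.* See Appendix B. ∎

## V. Approximate Equilibria

We now allow relay loops. We prove the main theorem, show that its factor is optimal, and then remove all conditions on the paths.

### A. Existence of a $\varphi$-Approximate PSNE

**Theorem 4 (Main Theorem).** *Every game with equal-sized items and no single-item loop has a $\varphi$-approximate PSNE, and one can be found in $O(|V||\mathcal I|P)$ time. In particular, this holds for equal-sized items under path overlap.*

The proof first reduces each node's decision to a collection of binary choices. It then makes these choices consistently across the network.

Fix a node $s$ and omit its subscript. Number the items so that $a_1\ge a_2\ge\cdots$, and put $a_k=0$ for $k>|\mathcal I|$. Let $f$ be the largest $k\in\{1,\dots,c\}$ with

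$$a_k\ge\varphi\,a_{2c+1-k},$$

or let $f=0$ if there is no such $k$. Call items $1,\dots,f$ *fixed*. Split items $f+1,\dots,2c-f$ arbitrarily into $c-f$ *pairs*. These items exist, because $f<c$ implies $\varphi a_{2c-f}>a_{f+1}\ge0$.

**Definition 4 (Settled Pair).** In a given profile, item $i$ of a pair $\{i,j\}$ is *covered* if

$$b_i+a_j>\varphi\,a_i.$$

Suppose that the node caches $i$ and not $j$. The pair is *settled* if $i$ is not covered or $j$ is covered.

This condition on individual pairs controls all deviations, including those that replace the entire cache.

**Lemma 1.** *Suppose that a node caches its fixed items and one item of each pair, and that all its pairs are settled. Then no deviation gives it more than $\varphi$ times its payoff.*

*Proof.* See Appendix C. ∎

### B. Polynomial-Time Algorithm

A pair is *open* until one of its items is cached. Algorithm 2 places temporary *marks* $(s,i)$ on items of open pairs. A mark $(s,i)$ is *blocked* if there is a mark $(v,i)$ with $s\xrightarrow{i}v$.

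> **Algorithm 2: Find a $\varphi$-Approximate PSNE.**
> Let every node cache its fixed items. While an open pair exists, perform one of the following steps.
> 1. If some open pair has a covered item, cache the other item of that pair.
> 2. Otherwise, mark one item of every open pair. While some open pair has exactly one mark and that mark is blocked, mark its other item too. Then add $i$ to $Z_s$ for every unblocked mark $(s,i)$, and erase all marks.

Step 2 finds copies that no later choice can devalue.

**Lemma 2.** *If there is no single-item loop, Algorithm 2 stops in $O(|V||\mathcal I|P)$ time. It caches exactly one item of each pair, and every pair is settled in the final profile.*

*Proof.* See Appendix D. ∎

Lemmas 1 and 2 together prove Theorem 4.

### C. Optimality of the Golden Ratio

**Theorem 5.** *Fix $1\le\beta<\varphi$. Among games with three equal-sized items, unit caches, and no single-item loop, some have no $\beta$-approximate PSNE, and deciding whether one exists is NP-hard.*

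*Proof.* A *kernel* of a loopless digraph $H$ is a vertex set $K$ such that $h\in K$ exactly when $h$ has no out-neighbor in $K$. The directed triangle has no kernel, and deciding whether a kernel exists is NP-complete [16].

Since $\beta<\varphi$, there is a rational $\rho$ with $\beta-1<\rho<1/\beta$. Take one server $t$. Edges incident to $t$ cost 1, and all other edges cost 0. For each vertex $h$ of $H$, create three nodes. Each requests a *primary* item at rate 1, and requests a *secondary* item at rate $\rho$ directly from $t$.

| Node | Primary | Path for the primary | Secondary |
|---|---|---|---|
| $u_h$ | 1 | $(u_h,v_h,t)$ | 2 |
| $v_h$ | 1 | $(v_h,w_h,t)$ | 3 |
| $w_h$ | 2 | through all $u_{h'}$ with $(h,h')\in H$, then to $t$ | 1 |

Arcs labeled 1 have the form $u_h\to v_h$ or $v_h\to w_h$. Arcs labeled 2 have the form $w_h\to u_{h'}$. So there is no single-item loop.

If an interior node of its path caches the primary item, a node earns $1+\rho>\beta$ by caching the secondary item and 1 by any other strategy. If not, it earns 1 by caching the primary item and at most $\rho<1/\beta$ by any other strategy. A profile is therefore a $\beta$-approximate PSNE exactly when every node caches its secondary item in the first case and its primary item in the second. In such a profile,

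$$2\in Z_{u_h}\iff1\in Z_{v_h}\iff1\notin Z_{w_h}\iff 2\notin Z_{u_{h'}}\text{ for all }(h,h')\in H.$$

Thus $\{h:2\in Z_{u_h}\}$ is a kernel. Conversely, every kernel defines such a profile through these equivalences. ∎

This construction violates path overlap. With that property we prove a weaker lower bound.

**Theorem 6.** *For every $1<\beta<\sqrt2$, there is a game with equal-sized items, unit caches, and path overlap that has no $\beta$-approximate PSNE.*

*Proof.* See Appendix E. ∎

### D. Arbitrary Paths and Unequal-Sized Items

**Theorem 7.** *Every game, with arbitrary paths and item sizes, has a 2-approximate PSNE. A $(2+\epsilon)$-approximate PSNE can be found in time polynomial in the input size and $1/\epsilon$. No factor below 2 can be guaranteed, even with equal-sized items and no mixed request loop.*

*Proof.* Let each node $s$ choose a feasible $Z_s$ that maximizes $\sum_{i\in Z_s}a_{si}$ within a factor $1+\epsilon$. This knapsack problem has a fully polynomial approximation scheme [17]. By (1), both $\sum_ib_{si}$ and $\sum_{i\in Z_s}a_{si}$ are at most $g_s(Z)$. Hence

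$$g_s(Z'_s,Z_{-s})\le\sum_ib_{si}+\sum_{i\in Z_s'}a_{si}\le(2+\epsilon)g_s(Z).$$

Exact maximization gives the factor 2.

For the lower bound, take a server $t$, a node 0 with no cache, and nodes $1,2,3$ with unit caches. Node $k\in\{1,2,3\}$ requests each of two items at rate 1 along $(k,0,k^+,t)$, where $k^+$ is its cyclic successor. Edges incident to $t$ cost 1, and the others cost 0. Requests use only the edges of a star and edges into $t$, so there is no mixed request loop.

If one of the three caches is empty, its owner can raise its payoff from 0 to 1 or from 1 to 2. Otherwise some $k$ and $k^+$ cache the same item, and $k$ can raise its payoff from 1 to 2. ∎

## VI. Price of Anarchy

Let $G(Z)=\sum_sg_s(Z)$, and let $Z^*$ maximize $G$. The PoA is the least value of $G(Z)/G(Z^*)$ over all PSNE $Z$. In this section, item sizes are arbitrary.

### A. General Networks

Let $N$ be the maximum of $|\{v:s\in p^{(v,i)}\}|$ over all items $i$ and all nodes $s$ that are not servers of $i$.

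**Theorem 8.** *Under homogeneous requests and path overlap, every $\beta$-approximate PSNE $Z$ satisfies $G(Z)\ge G(Z^*)/(\beta N)$. For $\beta=1$ and every $N\ge2$, this is tight, even with an acyclic dependency graph and paths of at most three nodes.*

*Proof.* See Appendix F. ∎

Theorems 4 and 5 of [1] would give a PoA of at least $1/3$ for the tight example, so that bound fails when $N\ge4$. Its proof bounds the number of paths through a node by the length of a path.

### B. Networks with the Cloud Property

Put $\alpha=\max_{s,i}|p^{(s,i)}|-1$. The next theorem improves the bound $1/(1+\alpha\beta)$ of [1, Thm. 9] under the same assumptions, and it holds for each node separately.

**Theorem 9.** *Under homogeneous requests, path overlap, and the cloud property, every $\beta$-approximate PSNE $Z$ satisfies*

$$g_v(Z)\ge\frac{g_v(Z^*)}{2+(\beta-1)\alpha}\qquad\text{for all }v\in V.$$

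*In particular, the PoA is at least $1/2$, and this constant is tight.*

*Proof.* See Appendix F. ∎

## VII. Conclusion

For equal-sized items, excluding relay loops guarantees an exact equilibrium, and excluding only single-item loops guarantees the factor $\varphi$. Unrestricted routing guarantees the factor 2. Neither factor can be lowered.

Three questions remain open here. The first is the optimal factor under path overlap, which lies in $[\sqrt2,\varphi]$. The second is the optimal factor for unequal sizes without single-item loops, which lies in $[\varphi,2]$. The third is the analogue of Theorem 3 for larger caches.

## Appendix A: Proof of Theorem 2

Payoffs in a component $C$ depend only on $C$ and on components processed earlier. Suppose that the algorithm uses an arc $s\xrightarrow{i}v$ inside $C$. There is no arc $v\xrightarrow{i}w$ inside $C$, since strong connectivity would extend this relay to a relay loop. Hence $\hat q_{vi}$ never changes. The other estimates at $v$ can only decrease, so $i$ stays in $Z_v$.

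At termination, an arc inside $C$ has therefore been used exactly when its head caches its label. This gives $\hat q_{si}=q_{si}$ for all $s\in C$ and all $i$. By (1), every node plays a best response.

The dependency graph has at most $P$ arcs, so its components and the initial estimates take $O(P)$ time to compute. Store each node's cached and uncached items in two balanced search trees. When $i$ first enters $Z_v$, put the arcs $s\xrightarrow{i}v$ inside $C$ in a queue. Each arc causes one key update and at most one swap, which gives the time bound. ∎

## Appendix B: Proof of Theorem 3

**Part (a).** Remove the nodes of capacity zero from the dependency graph. We prove existence in a slightly larger class of games. Each player $s$ picks one item $z_s$. Each pair $(s,i)$ has a *ceiling*, and each labeled arc carries a number. The *value* of $i$ to $s$ is the minimum of its ceiling and the numbers on the arcs $s\xrightarrow{i}v$ with $z_v=i$. In an equilibrium, every player picks an item of maximum value. We assume that there is no simple relay loop.

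This class is closed under deleting a player. It is also closed under freezing a player's choice, whose effect can be absorbed into the ceilings.

Say that a sequence *repeats* if two adjacent entries are equal. We prove two statements by strong induction on the number $n$ of players.

- **(E)** An equilibrium exists.
- **(M)** Let $z$ be an equilibrium, and lower the ceiling of one pair $(v,j)$. The new game has an equilibrium $z'$ with the following property. Every player $s$ with $z'_s\ne z_s$ has a simple path to $v$, with labels $i_1,\dots,i_k$ and $k\ge0$, such that $z_s,i_1,\dots,i_k,j$ repeats.

Both statements are trivial for $n=0$. Assume that they hold for fewer than $n$ players.

*Inserting a player.* Let $y$ be an equilibrium of the game with $v$ deleted. Let $v$ pick an item $i$ of maximum value against $y$. For the other players, this can only lower the ceilings of pairs $(u,i)$ with $u\xrightarrow{i}v$. Lower them one at a time, applying (M) to these $n-1$ players. We obtain a profile $z'$ in which every player other than $v$ plays a best response.

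Suppose that $z'_s\ne y_s$. Take the path supplied by (M) at the first change of $s$, and append the corresponding arc $u\xrightarrow{i}v$. This shows:

(∗) Player $s$ has a simple path to $v$ whose last label is $i$ and whose label sequence, preceded by $y_s$, repeats.

An arc from $v$ to such a player $s$, labeled $y_s$ or $i$, would close a simple relay loop. So neither arc exists. The absence of the first kind of arc means that no value of $v$ has increased. The absence of the second means that the value of $i$ to $v$ is unchanged. Hence $z'$ is an equilibrium.

*Proof of (E).* Delete any player, apply (E) to the remaining players, and insert the deleted player.

*Proof of (M).* If $z_v\ne j$, take $z'=z$. Otherwise, delete $v$. Let $A$ be the set of remaining players that have a simple path to $v$ whose last label is $j$. A player outside $A\cup\{v\}$ has no arc into $A$ and no arc labeled $j$ into $v$. Its values are thus unaffected by the deletion and by the choices in $A$.

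Freeze these outside players at $z$ and apply (E) to $A$. This gives an equilibrium $y$ of the game without $v$. Insert $v$ with its new ceiling to obtain $z'$.

It remains to check the property in (M). For $s=v$, the path of length zero gives the sequence $j,j$. For $s\in A$, the defining path gives a sequence ending in $j,j$. For any other changed player, $y_s=z_s$ and (∗) applies. This completes the induction.

**Part (b).** Write the simple relay loop as

$$u\xrightarrow{i}v\xrightarrow{i}w=s_0\to s_1\to\dots\to s_m=u.$$

Path overlap gives $u\ne w$, so $m\ge1$. Let $e_0$ and $e'$ be duplicates of $i$. For $1\le k\le m$, let $e_k$ be a new duplicate of the label of $s_{k-1}\to s_k$. Put $e_{m+1}=e_0$ and $s_{m+1}=v$.

Give capacity one to the nodes of the loop and capacity zero to all others. For $0\le k\le m$, node $s_k$ requests only $e_k$ and $e_{k+1}$. Node $v$ requests only $e'$ and $e_0$. Costs are positive, so in a PSNE each loop node caches one of its two requested items. Consider only such profiles.

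Since there is no single-item loop, no other requester of $e_k$ is interior to the path of $s_k$ for $e_k$, where $0\le k\le m$. Hence $q_{s_ke_k}$ is a positive constant, and so is $q_{ve'}$. Choose the rates to make these constants equal to 1.

The value $q_{s_ke_{k+1}}$ is strictly smaller when $s_{k+1}$ caches $e_{k+1}$ than in any profile where it does not. For $k<m$, this holds because the item has only two requesters. For $k=m$, it holds because $v$ precedes $w$ on the path of $u$. Similarly, $q_{ve_0}$ takes two values, and it takes the smaller one exactly when $w$ caches $e_0$. Scale the remaining rates so that 1 strictly separates the two cases for each node. A PSNE would then satisfy

$$e_0\in Z_w\iff e_1\in Z_{s_1}\iff\dots\iff e_m\in Z_u\iff e_0\in Z_v\iff e_0\notin Z_w,$$

which is impossible. ∎

## Appendix C: Proof of Lemma 1

Set $\tau=\max\{a_{2c+1-f},\,a_{f+1}/\varphi\}$. We claim that

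$$a_k\ge\varphi\tau\ \ (k\le f),\qquad\tau\le a_k\le\varphi\tau\ \ (f<k\le2c-f),\qquad a_k\le\tau\ \ (k>2c-f).\tag{2}$$

If $f\ge1$, then $a_f\ge\varphi a_{2c+1-f}$ and $a_f\ge a_{f+1}$, which gives the first part. If $f<c$, then $a_{2c-f}\ge a_{2c+1-f}$, and the maximality of $f$ gives $a_{2c-f}>a_{f+1}/\varphi$. This proves the lower bound in the second part. The remaining bounds follow from the definition of $\tau$.

Put $m_i=\max\{b_i,a_i-\tau\}$, and note that $m_i\le a_i$. By (1), any set $Z'$ of at most $c$ items earns

$$\sum_ib_i+\sum_{i\in Z'}q_i\le c\tau+\sum_i\big(b_i+\max\{0,q_i-\tau\}\big)=c\tau+\sum_im_i.\tag{3}$$

Assign one copy of $\tau$ to each of the $f$ fixed items and to each of the $c-f$ pairs. We compare each resulting part of (3) with its contribution to the current payoff, using $1+1/\varphi=\varphi$.

*A fixed item $i$* currently contributes $a_i$. By (2), $\tau+m_i\le a_i/\varphi+a_i=\varphi a_i$.

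*An item $i$ that is neither fixed nor paired* currently contributes $b_i$. By (2), $m_i=b_i$.

*A pair with $i$ cached and $j$ uncached* currently contributes $U=a_i+b_j$. Since $\tau\le a_j$, we have $\tau+m_j\le a_j+b_j$. The pair's part of (3) is thus at most

$$T=m_i+a_j+b_j.$$

The pair is settled, so one of two cases applies.

- If $i$ is not covered, then $b_i+a_j\le\varphi a_i$. By (2), also $a_i-\tau+a_j\le a_i+(\varphi-1)\tau\le\varphi a_i$. Hence $m_i+a_j\le\varphi a_i$, and $T\le\varphi a_i+b_j\le\varphi U$.
- If $j$ is covered, then $U>\varphi a_j$. Hence $T\le U+a_j\le(1+1/\varphi)U=\varphi U$.

Summing over all parts proves the lemma. ∎

## Appendix D: Proof of Lemma 2

The algorithm never removes an item from a cache. So each $b_{si}$ can only increase, and a covered item stays covered. A pair closed in Step 1 is therefore settled in the final profile.

Now consider one execution of Step 2. Marks only accumulate during this step, so a blocked mark stays blocked. A pair receives its second mark only after its first is blocked. Thus each pair has at most one unblocked mark when the marking ends.

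At least one mark is unblocked. To see this, start at any mark and repeatedly move to a mark that blocks it. This walk uses arcs with one label. There is no single-item loop, so the walk ends at an unblocked mark. Hence the step closes at least one pair.

A pair that remains open has only blocked marks. By the stopping rule, both of its items are marked. Consequently, *every copy cached in this step or in any later step corresponds to a mark of this step.*

Let $(s,i)$ be an unblocked mark. No node of $V_{(s,i)}$ has a mark on $i$, so none of these nodes adds $i$ now or later. Hence $b_{si}$ keeps the value that it had at the start of the step. Item $i$ was not covered then, because Step 1 did not apply. So it is not covered in the final profile, and its pair is settled.

There are at most $|V||\mathcal I|$ pairs, and each step closes at least one. A step takes $O(P)$ time: we scan the paths to compute all $b_{si}$, and scan the arcs $s\xrightarrow{i}v$ once when $(v,i)$ is marked. The initial sorting also fits within the stated bound. For rational data, comparisons involving $\varphi$ can be made exactly by squaring. ∎

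## Appendix E: Proof of Theorem 6

At $\rho=\beta-1$, we have $1+\rho^2-2\beta\rho=2-\beta^2>0$. So we can choose $\rho\in(\beta-1,1/\beta)$ and a positive integer $m$ with $1+\rho^2-2\beta\rho>\rho^2/m$. Put $r_k=\rho(1-k/m)$. Since $r_{k-1}\le\rho<\beta$, for $1\le k\le m$ we have

$$1+\rho r_k-\beta(r_{k-1}+\rho)=1-\beta\rho-(\beta-\rho)r_{k-1}-\rho^2/m>0.\tag{4}$$

A *gadget* has nodes $u_0,\dots,u_m$ and $h_0,\dots,h_{m-1}$ with unit caches, and items $e_0,\dots,e_m$ served by $t$. For each $k<m$:

- item $e_k$ is forwarded along $(u_{k+1},u_k,h_k,t)$, with edge costs $0$, $1-r_k$, $r_k$;
- item $e_m$ is forwarded along $(h_k,u_m,t)$, with edge costs $0$, $1$.

Nodes on these paths use the corresponding suffixes, and all other paths are direct. Thus path overlap holds. Choose rates so that $a_{u_0e_0}=1$ and

$$a_{u_ke_{k-1}}=1,\quad a_{u_ke_k}=\rho\quad(1\le k\le m),\qquad a_{h_ke_m}=1,\quad a_{h_ke_k}=\rho\quad(0\le k<m).$$

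Take two gadgets that share only $u_0$ and $t$, and suppose that a $\beta$-approximate PSNE exists. Call a gadget *on* if $u_m$ caches $e_m$. As in the proof of Theorem 5, $h_k$ caches $e_k$ exactly when its gadget is on. We claim that a gadget is on exactly when $u_0$ caches its item $e_0$.

Suppose that $u_0$ caches $e_0$ but the gadget is off. If $u_{k-1}$ caches $e_{k-1}$, then $u_k$ earns $1+\rho>\beta$ by caching $e_k$ and 1 otherwise. So $u_k$ caches $e_k$. By induction the gadget is on, a contradiction.

Suppose instead that $u_0$ does not cache $e_0$ but the gadget is on. If $u_{k-1}$ does not cache $e_{k-1}$, then $u_k$ earns $r_{k-1}+\rho$ by caching $e_k$ and $1+\rho r_k$ by caching $e_{k-1}$. By (4), it does not cache $e_k$. By induction the gadget is off, again a contradiction. This proves the claim.

If $u_0$ caches neither of its two requested items, it earns 0 and could earn 1. If it caches one of them, only that gadget is on, so it earns 1. Switching to the other item earns $1+r_0=1+\rho>\beta$. Hence no $\beta$-approximate PSNE exists. ∎

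## Appendix F: Proofs of Theorems 8 and 9

All quantities $b$ and $q$ below refer to the $\beta$-approximate PSNE $Z$. Under homogeneous requests and path overlap, a request $(v,i)$ served by the cache at $s$ gains exactly $a_{si}$. Moreover, $V_{(s,i)}\subseteq V_{(v,i)}$, so $b_{si}\le b_{vi}$. If the cache at $s$ serves $(v,i)$ under $Z^*$, the gain of that request is therefore

$$a_{si}=b_{si}+q_{si}\le b_{vi}+q_{si}.\tag{5}$$

**Proof of Theorem 8.** Each copy serves at most $N$ requests $(v,i)$. Summing (5) and using (1) gives

$$G(Z^*)\le\sum_{v,i}b_{vi}+N\sum_s\sum_{i\in Z_s^*}q_{si}\le N\sum_sg_s(Z_s^*,Z_{-s})\le N\beta\,G(Z).$$

For tightness, take a server, a hub with a unit cache, and $N-1$ leaves with no cache. All edges cost 1. Items 1 and 2 have rates $1$ and $1+\epsilon$. The hub requests both items directly. The leaves request item 1 through the hub and item 2 directly. In every PSNE the hub caches item 2, and the welfare is $1+\epsilon$. Caching item 1 gives welfare $N$. Let $\epsilon\to0$. ∎

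**Proof of Theorem 9.** The server has payoff zero in every profile. For any other node $v$, write its path as $(s_k,\dots,s_1,s_0)$, where $s_k=v$, $s_0$ is the server, and $k\le\alpha$. Put $\gamma_l=g_{s_l}(Z)$.

All items use the same path, so $\sum_ib_{s_li}=\gamma_{l-1}$ for $l\ge1$. Thus $0=\gamma_0\le\dots\le\gamma_k$, and the equilibrium condition at $s_l$ gives

$$\sum_{i\in Z^*_{s_l}}q_{s_li}\le\beta\gamma_l-\gamma_{l-1}.$$

Summing (5) over the requests of $v$, we obtain

$$g_v(Z^*)\le\gamma_k+\sum_{l=1}^k(\beta\gamma_l-\gamma_{l-1})=2\gamma_k+(\beta-1)\sum_{l=1}^k\gamma_l\le\big(2+(\beta-1)\alpha\big)g_v(Z).$$

For tightness, we adapt the instance of [15, Thm. 1]. Fix $\rho>1$ and $n\ge2$. Place nodes $s_1,\dots,s_{n-1}$ on a line, with $s_l$ at distance $\rho^l$ from the server. Attach $M$ leaves to $s_{n-1}$, each at distance $\rho^n$ from the server. All caches and items have unit size. Item 0 has rate 1, and items $1,\dots,n-1$ have rate $1-1/\rho$.

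The profile in which every node caches item 0 is a PSNE. Indeed, $s_1$ strictly prefers item 0, and every deeper node is indifferent because $\rho^l-\rho^{l-1}=(1-1/\rho)\rho^l$. Each leaf earns $\rho^n$.

If instead $s_l$ caches item $l$ and the leaves keep item 0, each leaf earns $\rho^n+\rho^{n-1}-1$. Letting $M\to\infty$, then $n\to\infty$, and then $\rho\to1$, the ratio of the two welfares tends to $1/2$. ∎
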